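# BFGS without safeguards under additive noise: global convergence and asymptotic efficiency for strongly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the BFGS method in which a finite line search phase is followed by stochastic approximation (SA) step sizes, and both gradients of a secant pair come from one sample. The update is not regularized, damped, skipped or restarted. No bound on the matrices or on the iterates is assumed. The objective function is smooth and strongly convex. For additive i.i.d. noise with a density, zero mean and finite variance of any size, we prove almost sure convergence to the minimizer from every initial point and positive definite initial matrix. If the Hessian is also Lipschitz continuous at the minimizer, the BFGS matrices converge to it, and with step sizes $1/k$ the iterates have the optimal asymptotic covariance. Global convergence extends to a class of state-dependent noise with small Hessian error. This class includes ridge regression on bounded data with a density, at a sufficiently large fixed sample size.

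**Key words.** stochastic approximation, BFGS method, noisy gradient, almost sure convergence, asymptotic efficiency

**AMS subject classification.** 90C53, 62L20, 90C15, 65K05

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is smooth and strongly convex, with minimizer $x^*$. The gradient $g=\nabla f$ is observed with noise, and the sample size stays fixed.

Krejić, Lužanin, Ovcin and Stojkovska [7] proposed a two-phase method for noisy problems. It begins with a line search and then changes to the SA step sizes of Robbins and Monro [15]. Their aim was to use fast quasi-Newton directions without losing almost sure convergence. The best method in their experiments, which use additive Gaussian gradient noise, is BFGS with same-sample gradient differences, a device due to Schraudolph, Yu and Günter [17]. Their convergence theorem, however, assumes that the direction $d_k$ is bounded by a multiple of the noisy gradient and that

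$$(x_k-x^*)^TE[d_k\mid\mathcal F_k]\le -c\|x_k-x^*\|.$$

Neither property is established for BFGS. The second fails near $x^*$ even for the exact Newton direction on a quadratic. Thus it remained open whether the method converges, and whether it acquires second order information.

Other analyses assume control of the matrices or alter the method to obtain it. Sunehag et al. [19] assume uniform eigenvalue bounds, and Leluc and Portier [9] allow bounds that deteriorate at a prescribed speed. Mokhtari and Ribeiro report failures of unregularized online BFGS, and prove convergence with regularization [11] or limited memory [12]. Limited memory is also used in [1], and it is combined with eigenvalue monitoring in [10]. Curtis [3] damps the pairs and imposes moment conditions on the direction. Xie, Byrd and Nocedal [21] lengthen the differencing interval and obtain convergence to a neighborhood under bounded errors.

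The optimal asymptotic covariance is known to be attained by averaging [13] and by separate estimation of the Hessian [9, 18, 20]. In one dimension it is also attained by estimating the slope from the iterates [8]. BFGS matrices are known to converge to a fixed matrix when they are updated along auxiliary random directions [5]. We know of no earlier proof of global convergence or efficiency for the unmodified method driven by its own noisy steps.

We prove three results. All require smoothness and strong convexity (A1), unbiased noise of at most linear growth (A2), noise that is not concentrated near a hyperplane (A3), and a bound on the Hessian error by the relative gradient error (A4). The last condition is automatic for additive noise.

1. The iterates are almost surely bounded and the function values converge, from every starting point (Theorem 4.4).
2. For additive noise of any size, and more generally when the state-dependent part of the noise is small, $x_k\to x^*$ almost surely (Theorem 4.6).
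3. For nonvanishing additive noise and a Hessian that is Lipschitz at $x^*$, the BFGS matrices converge to $\nabla^2f(x^*)$. With step sizes $1/k$ and i.i.d. noise, the method is asymptotically efficient (Theorem 5.1).

There are two obstacles. First, the inverse Hessian approximation may become huge and throw the iterates away. Far from $x^*$ the noise is tiny relative to the gradient, so the steps do not explore all directions. We construct a Lyapunov function that works at every signal-to-noise ratio. Second, the approximation may become nearly singular, and the method may stall. We exclude this by following the distance to a lower level set in the BFGS metric. We also use Powell's trace bound [14], Fletcher's eigenvalue monotonicity [4], and the matrix potential of Byrd and Nocedal [2].

Nonconvex functions and SR1 directions, both of which appear in [7], are not treated here.

Section 2 gives the model and the assumptions, and Section 3 states the algorithm. Convergence is proved in Section 4 and efficiency in Section 5.

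## 2 BFGS and SA in a stochastic environment

Let $\mathcal F_k$ contain everything observed before iteration $k$, and write $E_k$, $P_k$ for conditioning on it. The sample drawn at iteration $k$ defines a random function $F_k$. Put $f_k=f(x_k)$, $g_k=g(x_k)$ and

$$G_k=\nabla F_k(x_k)=g_k+\varepsilon_k,\qquad \sigma_k^2=E_k\|\varepsilon_k\|^2 .$$

The secant pair is $s_k=x_{k+1}-x_k$ and

$$y_k=\nabla F_k(x_{k+1})-\nabla F_k(x_k)=A_ks_k,\qquad A_k=\int_0^1\nabla^2F_k(x_k+\theta s_k)\,d\theta .$$

The Hessian error along the step is

$$\eta_k=\Big\|A_k-\int_0^1\nabla^2f(x_k+\theta s_k)\,d\theta\Big\|.$$

The BFGS matrix $B_k$ and its inverse $H_k$ are updated by

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k},\qquad H_{k+1}=\Pi_k^TH_k\Pi_k+\frac{s_ks_k^T}{y_k^Ts_k}, \tag{2}$$

where $\Pi_k=I-y_ks_k^T/y_k^Ts_k$. If $s_k=0$, the matrices stay unchanged. The SA gains are

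$$a_k=\bar a\,(k+k_0)^{-\alpha},\qquad \bar a,k_0>0,\quad \tfrac12<\alpha\le1 . \tag{3}$$

We make the following assumptions, almost surely and for all $k$.

**A1** The functions $f$ and $F_k$ are twice continuously differentiable, with Hessians between $\mu I$ and $LI$, where $0<\mu\le L$.

**A2** There are constants $\bar\sigma,\bar\eta\ge0$ such that

$$E_k\varepsilon_k=0,\qquad \sigma_k\le\bar\sigma+\bar\eta\|x_k-x^*\|,\qquad E_k\eta_k^2\le\bar\eta^2 .$$

For the next assumption, fix an integer $p>4/(2\alpha-1)$ and put

$$C_0=(1+1/\mu)(L/\mu)^n,\qquad \pi_0=\tfrac14(2C_0^2)^{-p}.$$

**A3** There is a constant $t>0$ such that, for all unit vectors $v$ and all real $c$,

$$P_k\big(|v^T\varepsilon_k-c|<t\sigma_k\big)\le\pi_0 .$$

**A4** There is a constant $\Lambda$ such that $\|g_k\|^2E_k\eta_k^2\le\Lambda\sigma_k^2$.

Decreasing $t$, we may suppose that $t^2\le\pi_0$. For an $\mathcal F_k$-measurable vector $v$, A3 and Chebyshev's inequality then give

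$$P_k(\mathcal E_k(v))\ge1-2\pi_0\ge\tfrac12,\qquad \mathcal E_k(v)=\{|v^TG_k|\ge t\sigma_k\|v\|,\ \|\varepsilon_k\|\le\sigma_k/t\}. \tag{4}$$

**Additive noise.** Suppose that $\nabla F_k(x)=g(x)+\varepsilon_k$ for all $x$, with $\sigma_k\le\bar\sigma$ and $E_k\varepsilon_k=0$. Then $\eta_k=0$, so A2 holds with $\bar\eta=0$ and A4 is trivial. Assumption A3 holds in each of the following cases.

- The noise is i.i.d. with a density, since a thin slab meets a fixed ball in a set of small volume. This covers the Gaussian noise of [7] at every noise level and sample size.
- The noise is the mean of a sufficiently large fixed number of i.i.d. vectors with nonsingular covariance, by the central limit theorem.
- There is no noise.

**Ridge regression.** Let $F_k$ be the mean of $N$ independent terms $\frac12(u^Tx-w)^2+\frac\mu2\|x\|^2$, where $(u,w)$ is bounded and has a density. The variable $(v^Tu)(u^Tx-\theta w)$ has positive variance whenever $v\ne0$ and $(x,\theta)\ne0$. By compactness, the standard deviation of $v^T\varepsilon_k$ lies between two positive multiples of $(1+\|x_k-x^*\|)/\sqrt N$, uniformly over unit vectors $v$. Also $E_k\eta_k^2=O(1/N)$. By the Berry–Esseen theorem, A1–A4 hold for all large $N$, with $t,\Lambda,\bar\sigma$ independent of $N$ and $\bar\eta=O(N^{-1/2})$.

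## 3 Two-phase BFGS algorithm

The following is the BFGS method of [7], in exact arithmetic and without its numerical safeguards.

**Algorithm**

Input: $x_0\in\mathbb R^n$, $H_0\succ0$, $c_1\in(0,1)$, an integer $J\ge1$, the gains (3), and a noisy value $\hat f$ of $f(x_0)$. Begin in phase 1 with $k=0$.

*Step 1.* Draw a sample, compute $G_k$, and put $d_k=-H_kG_k$.

*Step 2.1.* In phase 1, try at most $J$ positive step sizes $a$, measuring $f(x_k+ad_k)$ afresh each time. Accept the first whose measurement is at most $\hat f+c_1aG_k^Td_k$, and store that measurement as $\hat f$. If none is accepted, pass permanently to phase 2.

*Step 2.2.* In phase 2, take $a=a_k$.

*Step 3.* Put $x_{k+1}=x_k+ad_k$, compute $y_k$ from the sample of Step 1, and apply (2).

*Step 4.* Increase $k$ by one and return to Step 1.

By A1,

$$\mu\|s_k\|^2\le y_k^Ts_k\le L\|s_k\|^2,\qquad \|y_k\|^2\le L\,y_k^Ts_k, \tag{5}$$

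so all the matrices are positive definite.

The only property of phase 1 that we need is that it ends almost surely, and **we assume this throughout**. One may enforce it by an iteration limit, or omit phase 1. It is automatic when the errors $\xi$ of the function measurements are independent of the past, identically distributed and unbounded above, as Gaussian errors are. Indeed, $\hat f$ never exceeds its initial value $\hat f_0$, so each line search fails with conditional probability at least $P(\xi>\hat f_0-f(x^*)\mid\hat f_0)^J>0$.

## 4 Convergence results

We use the following result of Robbins and Siegmund.

**Theorem 4.1** [16] *Let $U_k,\beta_k,\xi_k,\zeta_k$ be nonnegative and $\mathcal F_k$-measurable, with $E_kU_{k+1}\le(1+\beta_k)U_k+\xi_k-\zeta_k$. Almost surely on the event $\sum(\beta_k+\xi_k)<\infty$, the sequence $U_k$ has a finite limit and $\sum\zeta_k<\infty$.*

We also use the martingale strong law [6, Theorem 2.18]. If $m_k$ is $\mathcal F_{k+1}$-measurable, $E_km_k=0$ and $\nu>0$, then $\sum_{j\le k}m_j=o(k^\nu)$ a.s. on the event $\sum k^{-2\nu}E_k\|m_k\|^2<\infty$.

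It suffices to work on the event that phase 1 has ended before a given large index. We start all sums at that index. Thus $s_k=-a_kH_kG_k$ and $a_k\le1$. We normalize $f(x^*)=0$.

For $Q\succeq0$ write $\|w\|_Q^2=w^TQw$ and $D(Q)=\det(I+Q)$. Put

$$h_k=\|H_k\|,\quad \Gamma_k=\|g_k\|_{H_k}^2,\quad \gamma_k=\|G_k\|_{H_k}^2,\quad r_k=\frac{\|H_kG_k\|^2}{\gamma_k},\quad q_k=\frac{\|G_k\|^2}{\gamma_k}.$$

When $G_k=0$, quotients of the form $0/0$ are read as $0$. Otherwise $r_k=\|s_k\|^2/\|s_k\|_{B_k}^2$ and $q_kr_k\ge1$.

In this section $C$ and $c$ denote positive constants that depend only on $n,\mu,L,p,t,\Lambda$. When discussing one iteration we drop the index $k$ and write $+$ for $k+1$.

### 4.1 Stability

**Lemma 4.2** *Under A1, $\|H_+\|\le(Lh+1)/\mu$ and*

$$D(H_+)\le\frac{C_0D(H)}{1+r}. \tag{6}$$

*If $s\ne0$, then also $D(\Pi^TQ\Pi+ss^T/y^Ts)\le C_0D(Q)$ for every $Q\succeq0$.*

**Proof.** The case $s=0$ is trivial. Otherwise let $e=s/\|s\|$. The projection $\Pi$ has range $s^\perp$, and $\|\Pi\|^2\le\|y\|^2\|s\|^2/(y^Ts)^2\le L/\mu$ by (5). This gives the norm bound, and also $\Pi\Pi^T\preceq(L/\mu)(I-ee^T)$. Therefore

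$$
\begin{aligned}
D\Big(\Pi^TQ\Pi+\frac{ss^T}{y^Ts}\Big)&\le(1+1/\mu)\,D(Q^{1/2}\Pi\Pi^TQ^{1/2})\\
&\le C_0\,D(Q-Q^{1/2}ee^TQ^{1/2})=C_0D(Q)\,e^T(I+Q)^{-1}e .
\end{aligned}
$$

The last factor is at most one. For $Q=H$ it equals $e^TB(I+B)^{-1}e$. Since $e^TBe=1/r$, Jensen's inequality bounds it by $1/(1+r)$. ∎

By (6), a step with large $r$ reduces $D(H)$. To control the other steps we remove the direction of the true gradient. Define $K=H-Hgg^TH/\Gamma$, with $K=H$ if $g=0$. Equivalently,

$$\|w\|_K^2=\min_{\lambda\in\mathbb R}\|w-\lambda g\|_H^2 .$$

Our Lyapunov function is

$$V=\max\Big\{D(K),\ \frac{D(H)}{2C_0}\Big\}.$$

**Lemma 4.3** *Under A1–A4,*

$$E_kV_{k+1}^p\le(1+Ca_k^2)V_k^p+C .$$

**Proof.** Put $Z=V_+/V$. Since $V_+\le D(H_+)$, inequality (6) gives

$$Z\le\frac{2C_0^2}{1+r}. \tag{7}$$

Let $R=40C_0^2t^{-4}$, and let $h_0\ge R$ be a large constant, chosen below. If $h<h_0$, then $V_+\le C_0(1+h_0)^n$. If $g=0$ and $\sigma=0$, then $Z=1$. Excluding these cases, we show that $E_kZ^p\le1+Ca^2$. Let $v$ be a unit eigenvector of $H$ for the eigenvalue $h$.

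*Case 1: $\max\{\|Hg\|^2,h^2\sigma^2\}\ge R\Gamma$.* On $\mathcal E_k(v)$ we have

$$\|HG\|\ge th\sigma,\qquad \|Hg\|\le\|HG\|+h\sigma/t\le2t^{-2}\|HG\| .$$

Hence $G\ne0$, and

$$\gamma\le2\Gamma+2h\sigma^2/t^2\le\frac{10}{Rt^4}\|HG\|^2 .$$

Thus $r\ge4C_0^2$ and $Z\le\frac12$ on this event. By (4) and (7), $E_kZ^p\le\frac12+2\pi_0(2C_0^2)^p=1$.

*Case 2: $\|Hg\|^2<R\Gamma$ and $\chi:=h^2\sigma^2/\Gamma<R$.* We show that the noise increases $V$ by a relative amount of order $\chi/h$ and decreases it by a relative amount of order $\chi$.

In this case $\|H-K\|<R$. Also $\Gamma\le\|g\|\|Hg\|$ gives $\Gamma\le R\|g\|^2$. Put

$$\omega=h\|\varepsilon\|^2/\Gamma+h\eta^2,\qquad \bar y=g_+-g .$$

Then $\|y-\bar y\|\le\eta\|s\|$, and A4 gives

$$E_k\omega\le(1+\Lambda R)\chi/h. \tag{8}$$

*(a) A bound for each outcome.* Suppose first that $\omega\le\frac14$ and $r\le4C_0^2$. Then $\|\varepsilon\|_H\le\frac12\sqrt\Gamma$, so

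$$\|s\|^2=a^2r\gamma\le Ca^2\Gamma,\qquad -s^Tg=a\,g^THG\ge a\Gamma/2. \tag{9}$$

If $w'\perp s$, then $w'^THg=-w'^TH\varepsilon$. The Cauchy–Schwarz inequality therefore gives

$$\|w'\|_K^2\ge(1-\omega)\|w'\|_H^2\qquad(w'\perp s). \tag{10}$$

Given $w\in\mathbb R^n$ and $\beta\in\mathbb R$, put

$$\lambda=\frac{s^T(w-\beta y)}{s^Tg},\qquad w'=w-\beta y-\lambda g .$$

Then $w'\perp s$, $\|w'\|_K=\|w-\beta y\|_K$, and

$$w-\lambda g_+=w'+(\beta-\lambda)y+\lambda(y-\bar y).$$

By (2), Lemma 4.2 and (9), respectively,

$$
\begin{gathered}
\|w'+(\beta-\lambda)y\|_{H_+}^2=\|w'\|_H^2+(\beta-\lambda)^2y^Ts,\\
\|y-\bar y\|_{H_+}^2\le C\omega\|s\|^2,\qquad |\lambda|\,\|s\|\le Ca(\|w\|+|\beta|\,\|s\|).
\end{gathered}
$$

Combine these with (10) and the inequality $(b_1+\sqrt\omega\, b_2)^2\le(1+\omega)(b_1^2+b_2^2)$. For a constant $C_1$ we obtain

$$\|w\|_{K_+}^2\le\|w-\lambda g_+\|_{H_+}^2\le(1+3\omega)\big(\|w-\beta y\|_K^2+C_1\beta^2\|s\|^2\big)+Ca^2\|w\|^2 .$$

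Minimization over $\beta$ yields

$$K_+\preceq(1+3\omega)\Big(K-\frac{Kyy^TK}{C_1\|s\|^2+y^TKy}\Big)+Ca^2I .$$

Let $M=K^2(I+K)^{-1}$, so that $K-I\preceq M\preceq K$. In particular $y^TKy\le\|y\|_M^2+L^2\|s\|^2$. Taking determinants gives

$$\frac{D(K_+)}{D(K)}\le\big(1+C(a^2+\omega)\big)\Big(1+\frac{\|y\|_M^2}{(C_1+L^2)\|s\|^2}\Big)^{-1}.$$

We have $\|\bar y\|_M^2\le2\|y\|_M^2+2\omega\|s\|^2$. Together with (9), this shows that

$$\frac{D(K_+)}{D(K)}\le\big(1+C(a^2+\omega)\big)(1-Y),\qquad Y:=\frac12\min\Big\{1,\frac{c\|\bar y\|_M^2}{a^2\Gamma}\Big\}.$$

For the other term in $V_+$, inequality (10) gives $\Pi^TH\Pi\preceq(1-\omega)^{-1}\Pi^TK\Pi$. By Lemma 4.2,

$$\frac{D(H_+)}{2C_0}\le\tfrac12(1+C\omega)D(K)\le(1+C\omega)(1-Y)D(K).$$

Consequently

$$Z^p\le1+C(a^2+\omega)-Y. \tag{11}$$

Inequality (11) also holds for the remaining outcomes. If $r>4C_0^2$, then $Z\le\frac12\le1-Y$. If $\omega>\frac14$, it follows from (7) after enlarging $C$.

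*(b) The mean of $Y$.* We claim that $E_kY\ge c\chi$ if $h_0$ is large. We may suppose $\sigma>0$. Given $\mathcal F_k$, the vectors $s$ and $\bar y=g(x+s)-g(x)$ are functions of $\varepsilon$. Let $s',\bar y'$ be their values at a conditionally independent copy $\varepsilon'$. With probability at least $1-3\pi_0\ge\frac12$,

$$|v^T(\varepsilon-\varepsilon')|\ge t\sigma,\qquad \|\varepsilon-\varepsilon'\|\le2\sigma/t .$$

Since $s-s'=-aH(\varepsilon-\varepsilon')$, on this event

$$\|s-s'\|\ge aht\sigma,\qquad \|s-s'\|_B^2\le\frac{4a^2h\sigma^2}{t^2}\le\frac{4\|s-s'\|^2}{ht^4}.$$

Strong convexity gives

$$\mu\|s-s'\|^2\le(\bar y-\bar y')^T(s-s')\le\|\bar y-\bar y'\|_H\|s-s'\|_B .$$

As $M\succeq H-(R+1)I$ and $\|\bar y-\bar y'\|\le L\|s-s'\|$, it follows for large $h_0$ that

$$\|\bar y-\bar y'\|_M^2\ge\Big(\frac{\mu^2t^4h}{4}-(R+1)L^2\Big)\|s-s'\|^2\ge\|s-s'\|^2\ge t^2a^2\Gamma\chi .$$

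The vectors $\bar y$ and $\bar y'$ have the same law. Hence $\|\bar y\|_M^2\ge t^2a^2\Gamma\chi/4$ with probability at least $\frac14$. Since $\chi<R$, the claim follows.

Now (8) and (11) give $E_kZ^p\le1+Ca^2+C\chi/h-c\chi$. These constants do not depend on $h_0$, so taking $h_0\ge C/c$ finishes the proof. ∎

**Theorem 4.4** *Let A1–A4 hold. For every $x_0$ and $H_0\succ0$, almost surely, $h_k=O(k^{2/p})$, the values $f_k$ converge, the iterates are bounded, $s_k\to0$, and $\sum a_k\Gamma_k<\infty$.*

**Proof.** By Lemma 4.3, Theorem 4.1 applies to $V_k^p/k^2$. Thus $h_k\le2C_0V_k=O(k^{2/p})$. The choice of $p$ gives $\sum a_k^2h_k^2<\infty$. By A1 and A2, for a constant $C'$,

$$E_kf_{k+1}\le f_k-a_k\Gamma_k+\tfrac L2E_k\|s_k\|^2,\qquad E_k\|s_k\|^2\le C'a_k^2h_k^2(1+f_k). \tag{12}$$

Theorem 4.1 shows that $f_k$ converges and $\sum a_k\Gamma_k<\infty$. Strong convexity then bounds the iterates. Finally $\sum E_k\|s_k\|^2<\infty$, so Theorem 4.1 applied to $\sum_{j<k}\|s_j\|^2$ gives $s_k\to0$. ∎

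### 4.2 Convergence to the minimizer

Theorem 4.4 does not identify the limit, because $\Gamma_k$ can be small while $g_k$ is not. For a nonnegative sequence write

$$\langle z_k\rangle=\limsup_{m\to\infty}\frac1m\sum_{k\le m}z_k .$$

The upper density of a set of indices is this quantity for its indicator. Since $\sum\Gamma_k/k<\infty$, Kronecker's lemma gives

$$\langle\Gamma_k\rangle=0. \tag{13}$$

**Lemma 4.5** *Let A1–A4 hold. There is a constant $R_1$ such that, almost surely, $\langle q_k\rangle\le L$ and $\langle\mathbf 1\{r_k>R_1\}\rangle\le C\bar\eta$.*

**Proof.** By (2) and (5), $\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k-q_k+L$. Summation proves the first claim.

For $\mu I\preceq A\preceq LI$ put $\Phi(A,H)=\sum_i\max\{0,\log\lambda_i(AH)\}$, where the $\lambda_i$ are eigenvalues. For two such matrices $A,A'$, the min-max principle gives

$$|\Phi(A,H)-\log D(H)|\le C,\qquad |\Phi(A,H)-\Phi(A',H)|\le n\|A-A'\|/\mu. \tag{14}$$

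Suppose $s_k\neq0$. Let $e$ be the unit vector along $A_k^{1/2}s_k$, and let $\tilde H=A_k^{1/2}H_kA_k^{1/2}$. Then

$$A_k^{1/2}H_{k+1}A_k^{1/2}=(I-ee^T)\tilde H(I-ee^T)+ee^T .$$

Its eigenvalues are $1$ and those of a compression of $\tilde H$. By interlacing, $\Phi(A_k,H_{k+1})\le\Phi(A_k,H_k)$, as in [4]. By (6) and (14), the decrease is at least $1$ when $r_k$ exceeds a suitable constant $R_1$.

Put $\Phi_k=\Phi(\nabla^2f(x_k),H_k)\ge0$. By Theorem 4.4, both $\nabla^2f(x_k)$ and $\nabla^2f(x_{k+1})$ are within $\eta_k+o(1)$ of $A_k$. Hence

$$\Phi_{k+1}\le\Phi_k-\mathbf 1\{r_k>R_1\}+C\eta_k+o(1).$$

The martingale strong law gives $\langle\eta_k\rangle\le\bar\eta$, and summation proves the second claim. ∎

We can now prove the main convergence theorem.

**Theorem 4.6** *Let A1–A4 hold. There is $\eta_0>0$, depending only on $f,\mu,L,p,t,\Lambda,\bar\sigma$, such that if $\bar\eta\le\eta_0$, then $x_k\to x^*$ almost surely for every $x_0$ and $H_0\succ0$. In particular, this holds for additive noise satisfying A3, whatever the value of $\bar\sigma$.*

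**Proof.** We take $\eta_0\le1$. For each rational $b>0$, let $z_k$ minimize $\|x_k-z\|_{B_k}$ over $\{z:f(z)\le b\}$, and put $u_k=x_k-z_k$. These vectors are $\mathcal F_k$-measurable and almost surely bounded. By (4) and the martingale strong law, almost surely for all rational $b$,

$$\tfrac12\langle\|u_k\|^2\rangle\le\langle\|u_k\|^2\mathbf 1_{\mathcal E_k(u_k)}\rangle. \tag{15}$$

Likewise $\langle\eta_k^2\rangle\le\bar\eta^2$, since $\eta_k\le L$, and the set $\{k:\|\varepsilon_k\|>2\sigma_k\}$ has upper density at most $\frac14$. Fix a path on which these statements and the preceding results hold. Suppose that $\ell=\lim f_k>0$.

*Step 1: a bound on $\ell$.* From $\gamma=\varepsilon^THG+g^THG$ and the Cauchy–Schwarz inequality,

$$\sqrt{\gamma_k}\le\sqrt{r_k}\,\|\varepsilon_k\|+\sqrt{\Gamma_k}. \tag{16}$$

For small $\eta_0$, each of the sets $\{q_k>4L\}$, $\{r_k>R_1\}$ and $\{\|\varepsilon_k\|>2\sigma_k\}$ has upper density at most $\frac14$. By (13), some subsequence avoids all three sets and has $\Gamma_k\to0$. Along it,

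$$\|g_k\|\le\|\varepsilon_k\|+\sqrt{q_k\gamma_k}\le C\sigma_k+o(1)\le C\bar\sigma+C\bar\eta\|g_k\|+o(1).$$

For small $\eta_0$ we conclude that $\ell\le\ell_0:=1+C\bar\sigma^2$.

*Step 2: the choice of level.* Let $\delta_0\in(0,1]$ be a deterministic number, fixed in Step 4. Let $\zeta$ be the maximum of $\|\nabla^2f(x)-\nabla^2f(z)\|$ over points of $\{f\le2\ell_0\}$ with $\|x-z\|^2\le4\delta_0/\mu$. Then $\zeta\to0$ as $\delta_0\to0$. Choose a rational $b>0$ such that $\delta=\ell-b$ satisfies

$$\frac{\delta_0\ell}{2\ell_0}\le\delta\le\delta_0. \tag{17}$$

For large $k$ we have $\delta/2\le f_k-b\le2\delta$ and $f_k\le2\ell$. Moreover $f(z_k)=b$, and $B_ku_k$ is a positive multiple of $g(z_k)$. Therefore

$$g(z_k)^Tu_k=\|g(z_k)\|_{H_k}\|u_k\|_{B_k}>0 .$$

Strong convexity gives

$$g(z_k)^Tu_k+\tfrac\mu2\|u_k\|^2\le f_k-b\le g_k^Tu_k\le\sqrt{\Gamma_k}\,\|u_k\|_{B_k}.$$

Using also $\|g_k\|^2\le2Lf_k\le4L\ell$, we obtain

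$$\|g(z_k)\|_{H_k}\le\sqrt{\Gamma_k},\qquad g_k^Tu_k\ge\frac\delta2,\qquad \frac{\delta^2}{16L\ell}\le\|u_k\|^2\le\frac{4\delta}\mu. \tag{18}$$

*Step 3: evolution of the distance.* Let $X_k=\|u_k\|_{B_k}^2$. The matrix $B_k-G_kG_k^T/\gamma_k$ annihilates $s_k$. Hence (2) gives

$$X_{k+1}\le\|u_k+s_k\|_{B_{k+1}}^2=X_k-\frac{(u_k^TG_k)^2}{\gamma_k}+\frac{(y_k^Tu_k+y_k^Ts_k)^2}{y_k^Ts_k}. \tag{19}$$

Let $\bar A_k$ be the mean Hessian of $f$ on the segment $[z_k,x_k]$. Then $\bar A_ku_k=g_k-g(z_k)$ and $\|A_k-\bar A_k\|\le\eta_k+\zeta+o(1)$. By (18),

$$|s_k^T\bar A_ku_k|\le2\sqrt{\Gamma_k}\,\|s_k\|_{B_k}\le2\sqrt{q_k\Gamma_k}\,\|s_k\| .$$

The left side is also at most $L\|u_k\|\|s_k\|$. Multiplying the two bounds gives

$$(s_k^T\bar A_ku_k)^2/\|s_k\|^2\le2L\|u_k\|\sqrt{q_k\Gamma_k}.$$

The averages of the right side tend to zero, by (13), Lemma 4.5 and the Cauchy–Schwarz inequality. Now write

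$$y_k^Tu_k=s_k^T\bar A_ku_k+s_k^T(A_k-\bar A_k)u_k$$

and sum (19). Using (5), $s_k\to0$ and $X_k\ge0$, we find

$$\Big\langle\frac{(u_k^TG_k)^2}{\gamma_k}\Big\rangle\le C\zeta^2\langle\|u_k\|^2\rangle+C\delta\bar\eta^2. \tag{20}$$

*Step 4: the contradiction.* On $\mathcal E_k(u_k)$ we have $\|u_k\|\|\varepsilon_k\|\le t^{-2}|u_k^TG_k|$. It follows that

$$\delta/2\le u_k^Tg_k\le2t^{-2}|u_k^TG_k|,$$

and in particular $G_k\ne0$. By (13), $\sqrt{\Gamma_k}\|u_k\|\le\delta/2$ outside a set of density zero. If this inequality holds, $\mathcal E_k(u_k)$ occurs and $r_k\le R_1$, then (16) gives

$$\sqrt{\gamma_k}\,\|u_k\|\le(\sqrt{R_1}+2)\,t^{-2}|u_k^TG_k| .$$

Combining this with (15), (18), Lemma 4.5 and (20), we get

$$\langle\|u_k\|^2\rangle\le C\Big\langle\frac{(u_k^TG_k)^2}{\gamma_k}\Big\rangle+C\delta\bar\eta\le C_2\zeta^2\langle\|u_k\|^2\rangle+C\delta\bar\eta .$$

Fix $\delta_0$ so that $C_2\zeta^2\le\frac12$. Then $\langle\|u_k\|^2\rangle\le C\delta\bar\eta$, and (18) gives $\delta\le C_3\bar\eta\ell$. This contradicts (17) once $C_3\eta_0<\delta_0/(2\ell_0)$. Hence $\ell=0$ and $x_k\to x^*$. ∎

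By Section 2, the theorem applies to the ridge regression example for every sufficiently large fixed $N$. It also applies to exact gradients, so under A1 the gains (3) can replace the line search in deterministic BFGS.

## 5 Asymptotic efficiency

We now show that the noisy steps alone identify the whole Hessian. Put $A_*=\nabla^2f(x^*)$. Let $\theta_*=2\alpha-1$ if $\alpha<1$, and $\theta_*=\min\{1,2\bar a\}$ if $\alpha=1$.

**Theorem 5.1** *Let A1 and A3 hold, and let the noise be additive with $0<\underline\sigma\le\sigma_k\le\bar\sigma$. Suppose that $\|\nabla^2f(x)-A_*\|=O(\|x-x^*\|)$ as $x\to x^*$.*

*(i) Almost surely, for every $\theta<\theta_*$,*

$$\|x_k-x^*\|+\|B_k-A_*\|=O(k^{-\theta/2}).$$

*(ii) If $a_k=1/(k+k_0)$, then almost surely, for every $\theta<1$,*

$$x_k-x^*=-A_*^{-1}\,\frac1k\sum_{j<k}\varepsilon_j+O(k^{-\theta}). \tag{21}$$

*If in addition the noise is i.i.d. with covariance $\Sigma$, then $\sqrt k\,(x_k-x^*)$ converges in distribution to $\mathcal N(0,A_*^{-1}\Sigma A_*^{-1})$.*

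**Proof.** By Theorems 4.4 and 4.6, $h_k=O(k^{2/p})$ and $x_k\to x^*$. The method is invariant under affine changes of variables, so we may take $x^*=0$ and $A_*=I$. After decreasing $t$, the events in (4) still have conditional probability at least $\frac12$. From here on, constants may depend on $f$.

*Step 1: a recursion for the matrix error.* Following [2], put

$$\varphi(b)=b-1-\log b,\qquad \psi_k=\sum_i\varphi(\lambda_i(B_k)).$$

For $s_k\ne0$, let $e=s_k/\|s_k\|$, and for $Q\succ0$ let

$$T(Q)=\frac{\|Qe-(e^TQe)e\|^2}{e^TQe}+\varphi(e^TQe)\ge0 .$$

Taking traces in (2), and using $\det B_{k+1}/\det B_k=y_k^Ts_k/s_k^TB_ks_k$, gives

$$\psi_{k+1}-\psi_k=T(A_k)-T(B_k).$$

For large $k$ we have $T(A_k)\le C\|A_k-I\|^2\le C(f_k+f_{k+1})$.

Let $v_k$ be a unit eigenvector of $H_k-I$ for an eigenvalue of largest modulus, and put $\mathcal E_k=\mathcal E_k(v_k)$. Take $k$ so large that $\|g_k\|\le\underline\sigma$. On $\mathcal E_k$ we have $G_k\ne0$ and $\|G_k\|\le2\sigma_k/t$.

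Suppose that $\mathcal E_k$ occurs and that $T(B_k)$ is below a small constant. Then $\frac12\le e^TB_ke\le2$. This gives $\|H_kG_k\|\le2\|G_k\|$ and $\|B_ke-e\|^2\le CT(B_k)$. On the other hand,

$$\|B_ke-e\|=\frac{\|(H_k-I)G_k\|}{\|H_kG_k\|}\ge\frac{t^2}4\|H_k-I\| .$$

Thus $H_k$ is close to $I$, and $\psi_k\le C\|H_k-I\|^2\le CT(B_k)$. We have shown that $T(B_k)\ge c\min\{\psi_k,1\}$ on $\mathcal E_k$, where we may take $c<1$. Therefore, for all large $k$,

$$\psi_{k+1}\le\psi_k-c\,\mathbf 1_{\mathcal E_k}\min\{\psi_k,1\}+C(f_k+f_{k+1}). \tag{22}$$

Since $f_k\to0$, summation and the martingale strong law give $\langle\min\{\psi_k,1\}\rangle=0$. Hence $H_k\to I$ along a set of density one.

*Step 2: a rate for $f_k$.* Fix $0<\theta<\theta_*$ such that

$$\sum k^{\theta'}a_k^2h_k^2<\infty\quad\text{a.s., for some }\theta'>\theta. \tag{23}$$

Every sufficiently small $\theta$ qualifies. Let $I_k=\mathbf 1\{a_k\Gamma_k\ge\theta f_k/k\}$. As $\|g_k\|^2=(2+o(1))f_k$, Step 1 shows that $I_k=1$ on a set of density one. Consequently

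$$W_k:=\prod_{j<k}(1-\theta I_j/j)^{-1}=k^{\theta+o(1)} .$$

The variable $W_{k+1}$ is $\mathcal F_k$-measurable, so (12) gives

$$E_k[W_{k+1}f_{k+1}]\le W_kf_k+\tfrac L2C'W_{k+1}a_k^2h_k^2(1+f_k).$$

By (23) and Theorem 4.1, $W_kf_k$ is bounded. Thus $f_k=O(k^{-\nu})$ for every $\nu<\theta$.

*Step 3: a rate for $\psi_k$.* Fix $0<\nu<\theta$, and let $k_1<k_2<\cdots$ be the indices at which $\mathcal E_k$ occurs. The probability that none lies in $(k,k+\log^2k]$ is at most $2^{1-\log^2k}$. By the Borel–Cantelli lemma, eventually $k_{i+1}-k_i\le\log^2k_i$. Hence (22) gives

$$\psi_{k_{i+1}}\le\psi_{k_i}-c\min\{\psi_{k_i},1\}+O(b_i),\qquad b_i=k_i^{-\nu}\log^2k_i .$$

Since $b_i\to0$, eventually $\psi_{k_i}\le1$, and then $\psi_{k_{i+1}}\le(1-c)\psi_{k_i}+O(b_i)$. Since $b_{i+1}/b_i\to1$, it follows that $\psi_{k_i}=O(b_i)$. Between $k_i$ and $k_{i+1}$, the sequence $\psi_k$ increases by at most $O(b_i)$. Therefore

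$$\|B_k-I\|^2=O(k^{-\nu}\log^2k).$$

In particular $h_k$ is bounded, so (23) holds for every $\theta<\theta_*$. Repeating Steps 2 and 3 proves (i).

*Step 4: the expansion.* For $a_k=1/(k+k_0)$, the iteration can be written as

$$(k+k_0)x_{k+1}-(k+k_0-1)x_k=-\varepsilon_k-(H_k-I)\varepsilon_k+(x_k-H_kg_k).$$

Fix $0<\theta<1$. Since $g_k=x_k+O(\|x_k\|^2)$, part (i) shows that the last term is $O(k^{-\theta})$. The middle term is a martingale difference with conditional second moment $O(k^{-\theta})$. As $\sum k^{-2(1-\theta)}k^{-\theta}<\infty$, its partial sums are $o(k^{1-\theta})$. Summing, and using $\sum_{j<k}\varepsilon_j=o(k)$, proves (21). Taking $\theta>\frac12$ and applying the central limit theorem proves the last assertion. ∎

The covariance in Theorem 5.1 is that of SA with the exact inverse Hessian as its gain matrix, which is the optimal one [9, 13]. Efficiency is measured here per sample drawn, and each sample is used for two gradient evaluations. The algorithm needs no knowledge of $\mu$, $L$ or the noise level to attain it.
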